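# Exact Bregman Projections over Nested Concave Base Polytopes in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Goemans and Jaillet compute Bregman projections onto a cardinality-based submodular base polytope on $n$ elements in $O(n^2)$ time, provided the mirror map is uniformly separable. Near-linear algorithms are known for this symmetric case. We give a deterministic algorithm, SCAN-SPLIT, that needs no symmetry. It handles submodular functions built from weighted sums and concave functions with at most $K$ linear pieces, nested to height $r$. Over their base polytopes it minimizes a separable strictly convex function exactly in time $n\cdot O(\log nK)^{r+1}$, given the usual oracle for an equation in one variable. For weighted Euclidean distance and KL-divergence we also remove the dependence on $K$: at every fixed height, the projection takes $n\log^{O(1)}n$ time for arbitrary real weights and arbitrary concave functions.

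## 1 Introduction

Each step of mirror descent ends by minimizing a Bregman divergence $D_\omega(x,y)=\omega(x)-\omega(y)-\nabla\omega(y)^T(x-y)$ over the decision set. When the decisions are combinatorial, this set is often the base polytope of a submodular function $f$. If the mirror map $\omega$ is separable, the step is then a separable convex minimization subject to exponentially many inequalities. We ask for which $f$ it can be done exactly in near-linear time.

In this work, we consider functions assembled from nonnegative weighted sums and concave functions (see Table 1). They include cardinality-based functions $g(|S|)$, the decomposable functions of Stobbe and Krause [19], and deep submodular functions [4]. We measure their complexity by a height $r$, defined in Section 2. It is at most the number of concave functions used, and can be much smaller.

The classical exact method is the decomposition algorithm of Fujishige [8] and Groenevelt [10], which performs $O(n)$ submodular function minimizations. For $f(S)=g(w(S))$ each of these is a sort, giving $O(n^2\log n)$ time. For general $f$, the recent strongly polynomial algorithm of Ene and Nguyen [6] spends $\tilde O(n^2)$ evaluations and $\tilde O(n^3)$ time on one minimization. Sums of $q$ functions $\min\{w_i(S),B_i\}$ can be treated by parametric flows [17, 1]. This is fast for small $q$, but one cardinality-based function may already need $q=n-1$. Other methods for decomposable functions depend on the accuracy or on the magnitude of the data [19, 2]. For quadratic objectives under tree constraints, Hochbaum and Hong [12] obtain $O(n\log n)$.

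For cardinality-based functions and uniformly separable mirror maps, Gupta, Goemans and Jaillet [11] proved an $O(n^2)$ bound. Lim and Wright [13] and Moondra, Mortagy and Gupta [16] reach $O(n\log n)$ by isotonic optimization, up to the cost of solving univariate equations. All three use the fact that the projection is ordered like $y$, so that one sort reveals a chain containing the relevant tight sets. Once elements have different weights or belong to different groups, no such order is available in advance.

Our algorithm, SCAN-SPLIT, finds the chain as it goes. It replaces one concave function at a time by its linear pieces and pays a logarithmic factor for each level of height. The output is exact, and the number of operations does not depend on the magnitudes of the weights or on the conditioning of the objective. Table 2 lists the bounds. We are not aware of an earlier near-linear bound of this kind even for $g(w(S))$ with general $g$, or for two cardinality-based terms on overlapping groups.

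The results have three limitations. In the symmetric setting of [11], our $O(n\log^2 n)$ bound is a logarithmic factor above [13, 16] when their equations have closed forms. The exponent of the logarithm grows with the height. Finally, if the concave functions and the objective are both unrestricted, we obtain only an approximation.

**Table 1:** Examples of nested concave functions. All functions $g$ are concave and nondecreasing.

| Problem | Submodular function | Height | Pieces $K$ |
|---|---|---|---|
| Simplex, permutations | $g(\lvert S\rvert)$ | $1$ | $\le n$ |
| Weighted cardinality | $g(w(S))$ | $1$ | $\le w(E)$ if $w$ is integral |
| Budgets, real weights | $\sum_{i=1}^r\min\{w_i(S),B_i\}$ | $r$ | $2$ |
| Overlapping groups | $\sum_{i=1}^r g_i(\lvert S\cap A_i\rvert)$ | $r$ | $\le n$ |
| Laminar family $\mathcal L$ of depth $r$ | $\sum_{A\in\mathcal L}g_A(\lvert S\cap A\rvert)$ | $r$ | $\le n$ |
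| Deep submodular function | any network of $r$ concave units | $r$ | pieces per unit |

**Table 2:** Running times for exact minimization, with $r$ fixed.

| Function $f$ | Objective | Time | Source |
|---|---|---|---|
| $g(\lvert S\rvert)$ | uniformly separable divergence | $O(n^2)$ | [11] |
| $g(\lvert S\rvert)$ | uniformly separable divergence | $O(n\log n)$ and $O(n)$ equations | [13, 16] |
| $g(w(S))$ | separable | $O(n^2\log n)$ | [8, 10] |
| Height $r$, $K$ pieces | separable | $O(n\log^{r+1}(nK))$ | Theorem 2.2 |
| Height $r$, unrestricted | weighted Euclidean, KL | $n\log^{O(1)}n$ | Theorem 2.3 |
| $g(w(S))$, unrestricted | weighted Euclidean, KL | $O(n\log^2n)$ expected | Theorem 2.3 |

Besides online learning, these projections give the proximal operators of the corresponding Lovász extensions [3]. The case $g(z)=\frac12\log(1+z)$ is the dominant face of the Gaussian multiple-access capacity region, a region for which [18] resorts to approximate projections.

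## 2 Convex Minimization on Base Polytopes of Nested Concave Functions

Let $E$ have $n\ge2$ elements and write $x(S)=\sum_{e\in S}x_e$. The base polytope of a submodular function $f$ with $f(\emptyset)=0$ is
$$B(f)=\{x\in\mathbb R^E: x(E)=f(E),\ x(S)\le f(S)\ \ \forall S\subseteq E\}.$$

Take a rooted forest whose leaves are the elements of $E$, and call its other nodes *gates*. For a leaf $e$, let $G_e(S)$ be $1$ if $e\in S$ and $0$ otherwise. A gate $v$ has a concave nondecreasing function $g_v:\mathbb R_+\to\mathbb R$, an offset $b_v\ge0$, and a weight $w_{vu}\ge0$ for every proper descendant $u$. Define
$$L_v(S)=\sum_u w_{vu}G_u(S),\qquad G_v(S)=g_v(b_v+L_v(S))-g_v(b_v).$$
Every $G_v$ is monotone and submodular. This follows by induction, since $g_v(z+\delta)-g_v(z)$ is nondecreasing in $\delta\geq0$ and nonincreasing in $z$.

A *nested concave function* is a sum $f=\sum_u a_uG_u$ over all nodes, with $a_v\ge0$ at the gates. Its *height* is the largest number of gates above a leaf. A gate may read any descendant, so every network of $r$ gates has height at most $r$: place the gates on a path in topological order, with all leaves at the bottom.

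A gate has *$K$ pieces* if there are breakpoints $0=z_0<\dots<z_{K-1}<z_K=\infty$ such that $g_v$ is affine on each $[z_{k-1},z_k]$. We denote the slopes by $c_1\ge\dots\ge c_K\ge0$. The pieces need not be listed; we only query $z_k$ and $c_k$. For example, if $w$ is integral, then $g(w(S))$ is unchanged by interpolating $g$ at the integers, so we may take $K=w(E)$.

The objective is $h(x)=\sum_e h_e(x_e)$, where $h_e$ is strictly convex and differentiable on an open interval $\mathcal D_e$. As in [11], we assume that $h_e'(\mathcal D_e)=\mathbb R$ and that $\mathcal D=\prod_e\mathcal D_e$ satisfies $B(f)\subseteq\overline{\mathcal D}$ and $B(f)\cap\mathcal D\neq\emptyset$. We seek the minimizer $x^*$ of $h$ on $B(f)\cap\mathcal D$. Let $p_e=(h_e')^{-1}$, which is continuous and strictly increasing. Also as in [11], an oracle solves
$$\text{find }\lambda:\quad\sum_{e\in M}p_e(\lambda)=c\tag{1}$$
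whenever a solution exists. We charge $O(|M|)$ time for each call. Arithmetic on reals and on integers of $O(\log nK)$ bits costs unit time, as does a query to $p_e$, $g_v$, $z_k$ or $c_k$.

**Key idea of the SCAN-SPLIT algorithm:** We follow the minimizers of $f(S)-\sum_{e\in S}p_e(\lambda)$ as $\lambda$ grows. Replacing the top gate by its $k$-th piece gives a problem of smaller height, whose minimizers grow with both $k$ and $\lambda$. For fixed $\lambda$ they form a chain that contains a true minimizer, and a recursive call finds the whole chain. We call this a *scan*. As $\lambda$ varies, the chain can change up to $nK$ times. We compute the times of only $O(n)$ evenly spaced changes, again recursively, and *split* the ground set at their median. Each part keeps at most three quarters of the changes. When none remain, the chain is fixed and the problem is one of isotonic optimization.

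The passage from minimizers to $x^*$ is classical [8, 10, 3]. We use it in the following form. All proofs are in the appendix.

**Theorem 2.1.** *Let $S^+(\lambda)$ be the largest minimizer of $f(S)-\sum_{e\in S}p_e(\lambda)$. Then $\theta_e=\min\{\lambda:e\in S^+(\lambda)\}$ exists for every $e$, and $x^*_e=p_e(\theta_e)$. If $f$ has height $r\ge1$, then numbers $\alpha<\beta$ with $S^+(\alpha)=\emptyset$ and $S^+(\beta)=E$ can be found in $O(r^2n)$ time.*

**General Bregman Projections** Our main result covers every objective above, and hence the divergence of any separable mirror map meeting these assumptions.

**Theorem 2.2.** *Let $f$ be a nested concave function of height $r$ whose gates have at most $K$ pieces each. Then SCAN-SPLIT computes $x^*$ exactly and deterministically in time $n\,(C\log(nK))^{r+1}$, where $C$ is an absolute constant.*

The setting of [11] has $r=1$ and $K\le n$. For polynomially bounded $K$, the running time remains $n^{1+o(1)}$ as long as $r=o(\log n/\log\log n)$.

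**Unrestricted Concave Functions** Smooth gates with real weights have no useful bound on $K$. We can still treat them exactly if
$$p_e(\lambda)=y_e+d_e\psi(\lambda)\tag{2}$$
for given numbers $y_e$ and $d_e>0$ and a common increasing function $\psi$. The weighted Euclidean distance $\sum_e(x_e-y_e)^2/(2d_e)$ has this form with $\psi(\lambda)=\lambda$. So does the KL-divergence to a point $d>0$, with $y=0$ and $\psi(\lambda)=\exp\lambda$.

**Theorem 2.3.** *Fix $r\ge1$. For every nested concave function of height $r$ and every objective satisfying (2), $x^*$ can be computed exactly and deterministically in $O(n(\log n)^{3\cdot2^r-2})$ time. Only arithmetic, comparisons and evaluations of the $g_v$ are used. For $r=1$, an always correct randomized algorithm takes $O(n\log^2n)$ expected time.*

**Approximate projections** The proof of Theorem 2.3 also finds $S^+(\lambda)$, for any one $\lambda$, in $n\log^{O(1)}n$ time. For unrestricted gates and objective, we can therefore bisect $[\alpha,\beta]$, split the ground set at the midpoint by Lemma A.1(b), and repeat on both parts. At fixed height, this encloses every coordinate of $\nabla h(x^*)$ in an interval of length $\epsilon$ in time $n\log^{O(1)}n\cdot\log(2+(\beta-\alpha)/\epsilon)$.

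## References

[1] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan. Improved algorithms for bipartite network flow. *SIAM J. Computing*, 1994.

[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.

[3] F. Bach. Learning with submodular functions: A convex optimization perspective. *arXiv:1111.6453*, 2011.

[4] J. Bilmes and W. Bai. Deep submodular functions. *arXiv:1701.08939*, 2017.

[5] R. Cole. Parallel merge sort. *SIAM J. Computing*, 1988.

[6] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. *arXiv:2610.25403*, 2026.

[7] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in X+Y and matrices with sorted columns. *JCSS*, 1982.

[8] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. of OR*, 1980.

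[9] S. Fujishige and S. Iwata. Minimizing a submodular function arising from a concave function. *Discrete Applied Mathematics*, 1999.

[10] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *EJOR*, 1991.

[11] S. Gupta, M. Goemans, and P. Jaillet. Bregman projections over submodular base polytopes. 2016.

[12] D. S. Hochbaum and S.-P. Hong. About strongly polynomial time algorithms for quadratic optimization over submodular constraints. *Mathematical Programming*, 1995.

[13] C. H. Lim and S. J. Wright. Efficient Bregman projections onto the permutahedron and related polytopes. *AISTATS*, 2016.

[14] J. Matoušek. Randomized optimal algorithm for slope selection. *Information Processing Letters*, 1991.

[15] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *JACM*, 1983.

[16] J. Moondra, H. Mortagy, and S. Gupta. Reusing combinatorial structure: Faster iterative projections over submodular base polytopes. *NeurIPS*, 2021.

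[17] K. Nagano and Y. Kawahara. Structured convex optimization under submodular constraints. *UAI*, 2013.

[18] A. ParandehGheibi, A. Eryilmaz, A. Ozdaglar, and M. Médard. Resource allocation in multiple access channels. *arXiv:0810.1248*, 2008.

[19] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. *NIPS*, 2010.

[20] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## A Convex Minimization on Base Polytopes of Nested Concave Functions

**Minimizers and minors:** Let $S^+(\Phi)$ and $S^-(\Phi)$ be the largest and smallest minimizers of a submodular function $\Phi$. Write $\Phi\succeq\Phi'$ if $\Phi-\Phi'$ is a nondecreasing set function. For $A\subseteq B$, the *minor* $\Phi[A,B]$ is the function $S\mapsto\Phi(A\cup S)-\Phi(A)$ on subsets of $B\setminus A$. The first lemma is standard [20].

**Lemma A.1.** *Let all functions below be submodular.*

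*(a) If $\Phi\succeq\Phi'$, $A$ minimizes $\Phi$ and $B$ minimizes $\Phi'$, then $A\cap B$ minimizes $\Phi$ and $A\cup B$ minimizes $\Phi'$. In particular, $S^\pm(\Phi)\subseteq S^\pm(\Phi')$.*

*(b) Let $A\subseteq B$. Suppose $A$ is empty or minimizes some $\Phi_1\succeq\Phi$, and $B$ is $E$ or minimizes some $\Phi_2\preceq\Phi$. Then $S^\pm(\Phi[A,B])=(S^\pm(\Phi)\cap B)\setminus A$.*

*Proof.* For (a), equality must hold throughout
$$0\le\Phi'(A\cup B)-\Phi'(B)\le\Phi'(A)-\Phi'(A\cap B)\le\Phi(A)-\Phi(A\cap B)\le0.$$
By (a), the map $X\mapsto(X\cup A)\cap B$ sends the minimizers of $\Phi$ onto those lying between $A$ and $B$. It preserves inclusion, which gives (b). ∎

A minor of a nested concave function is again one. We replace each $b_v$ by $b_v+L_v(A)$, keep the leaves in $B\setminus A$, and delete the gates with no leaf left. Induction up the forest shows that each $G_v$ becomes $G_v[A,B]$.

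Each node stores its weights to its at most $r$ ancestors. Adding or removing one element of $A$ then updates all values $L_v(A)$ and $G_v(A)$ in $O(r^2)$ time. Given these values, the minor is built in $O(r^2|B\setminus A|)$ time by copying the ancestors of its leaves.

**Families and paths:** A *family* is $\Psi_\lambda=\sum_u a_u(\lambda)G_u$ for $\lambda\in[\alpha,\beta]$, with nonnegative gate coefficients, of one of two types:

- **(H)** The gate coefficients are constant, and each leaf coefficient is a constant minus $p_e(\lambda)$.
- **(L)** All coefficients are affine and nonincreasing in $\lambda$.

The input problem has type (H), and scans create type (L). In both types,
$$\text{for }A\subseteq B,\quad \Psi_\lambda(B)-\Psi_\lambda(A)\ \text{ is constant or strictly decreasing in }\lambda.\tag{3}$$
By Lemma A.1, the sets $S^\pm(\lambda)=S^\pm(\Psi_\lambda)$ grow with $\lambda$. By continuity, every minimizer at a point sufficiently near $\lambda$ is also a minimizer at $\lambda$. Hence $S^+$ is right-continuous and $S^-$ is left-continuous.

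For a sign $\sigma$, the *$\sigma$-path* records the interval $\{\lambda:e\in S^\sigma(\lambda)\}$ for each $e$. For $\sigma=+$, the left endpoint is the *level* of $e$, taken to be $+\infty$ if the interval is empty.

*Proof of Theorem 2.1.* Put $\underline x_e=f(E)-f(E\setminus\{e\})$, $\overline x_e=f(\{e\})$ and $\eta_e=(\overline x_e-\underline x_e)/n$. These take $O(r^2n)$ time. Let $x^0\in B(f)$ be the average of the greedy vertices for the $n$ cyclic shifts of an ordering; it is used only in the analysis. Every element is first once and last once, so
$$\underline x_e+\eta_e\le x^0_e\le\overline x_e-\eta_e.$$
Both bounds lie in $\mathcal D_e$. If $\eta_e>0$, they are interior to $[\underline x_e,\overline x_e]\subseteq\overline{\mathcal D_e}$. Otherwise coordinate $e$ is constant on $B(f)$, which meets $\mathcal D$.

Using (1) on singletons, set $\alpha=\min_e h_e'(\underline x_e+\eta_e)-1$ and $\beta=\max_e h_e'(\overline x_e-\eta_e)$. Then $p(\alpha)<x^0\le p(\beta)$ coordinatewise. Since $f(S)\ge x^0(S)$, with equality at $\emptyset$ and $E$, we get $S^+(\alpha)=\emptyset$ and $S^+(\beta)=E$. So the $\theta_e$ exist.

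Let $\lambda_1<\dots<\lambda_\ell$ be their distinct values. Put $U_0=\emptyset$, $U_i=S^+(\lambda_i)$ and $x_e=p_e(\theta_e)$. Both $U_{i-1}$ and $U_i$ are minimizers at $\lambda_i$, the former by continuity. Thus $x(U_i)=f(U_i)$ for all $i$. For any $S$, the set $S_i=S\cap(U_i\setminus U_{i-1})$ satisfies
$$x(S_i)\le f(U_{i-1}\cup S_i)-f(U_{i-1})\le f(S\cap U_i)-f(S\cap U_{i-1}).$$
Summing over $i$ shows that $x\in B(f)$. Finally, for $z\in B(f)$,
$$\nabla h(x)^T(z-x)=\sum_{i<\ell}(\lambda_{i+1}-\lambda_i)\big(f(U_i)-z(U_i)\big)\ge0,$$
so $x=x^*$. ∎

**Technical description of the SCAN-SPLIT algorithm:** The algorithm computes either path of a family, by induction on the height. From here on, $E$ is the ground set of the current call, $m=|E|\le n$, and $\Lambda=\log(nK)$.

Different trees of the forest give independent problems. An isolated leaf is handled by evaluating its coefficient at $\alpha$ and $\beta$ and solving at most one equation. So consider one tree with root gate $v$, breakpoints $z_k$ and slopes $c_k$. Set
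$$R_\lambda=\Psi_\lambda-a_v(\lambda)G_v,\qquad\Psi^k_\lambda=R_\lambda+a_v(\lambda)c_kL_v,\qquad S_k^\pm(\lambda)=S^\pm(\Psi^k_\lambda).$$
Each $\Psi^k$ is a family of the same type as $\Psi$ on the forest without $v$, so it has smaller height. Also, $\Psi^k_\lambda\succeq\Psi^{k'}_{\lambda'}$ whenever $k\le k'$ and $\lambda\le\lambda'$. Let $k(S)$ be the largest $k$ with $z_{k-1}\le b_v+L_v(S)$. It is nondecreasing in $S$.

The next lemma adapts the linearization that Fujishige and Iwata [9] used for a concave function of a modular function.

**Lemma A.2.** *If $X=S^\sigma(\lambda)$, then $X=S^\sigma_{k(X)}(\lambda)$.*

*Proof.* Let $k=k(X)$. By concavity there is a constant $\gamma$ with $\Psi_\lambda\le\Psi^k_\lambda+\gamma$ on all sets and equality at $X$. So $X$ minimizes $\Psi^k_\lambda$, and every minimizer of $\Psi^k_\lambda$ minimizes $\Psi_\lambda$. Being largest or smallest among the minimizers of $\Psi_\lambda$, the set $X$ is so among those of $\Psi_\lambda^k$. ∎

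To *scan* $\lambda$, recursively compute both paths of
$$s\mapsto R_\lambda-s\,a_v(\lambda)L_v,\qquad s\in[-c_1-1,\,0].$$
This family has type (L) and smaller height, and it equals $\Psi_\lambda^k$ at $s=-c_k$. For each $e$ and $\sigma$, binary search then gives the least index $\kappa_e^\sigma(\lambda)$ with $e\in S_k^\sigma(\lambda)$, or $\infty$ if there is none.

Sort the elements by $\kappa^\sigma_e(\lambda)$. Every $S_k^\sigma(\lambda)$ is a prefix of this order. By Lemma A.2, $S^\sigma(\lambda)$ is the longest (for $\sigma=+$) or shortest (for $\sigma=-$) prefix of least $\Psi_\lambda$-value. Apart from its two recursive calls, a scan takes $O(m(r^2+\Lambda))$ time.

An *event* is a pair $(e,k)$ with
$$k(\emptyset)\le k\le k(E)\quad\text{and}\quad e\in S_k^-(\beta)\setminus S_k^+(\alpha).$$
Its *time* $\tau(e,k)$ is the level of $e$ in $\Psi^k$. The time exceeds $\alpha$ by right-continuity of $S_k^+$, and is less than $\beta$ by left-continuity of $S_k^-$. It is nonincreasing in $k$. The second condition reads $\kappa_e^-(\beta)\le k<\kappa_e^+(\alpha)$. So the events of each element form an interval of indices, which is known after scanning $\alpha$ and $\beta$.

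> **Algorithm 1: SCAN-SPLIT** (for one tree)
>
> **input:** a family $\Psi$ on $[\alpha,\beta]$ and a sign $\sigma$
>
> **output:** the $\sigma$-path of $\Psi$
>
> 1. Scan $\alpha$ and $\beta$. Let $N$ be the number of events.
> 2. If $N=0$, return the path using Lemmas A.3 and A.4.
> 3. Set $\Delta=\lceil N/(6m)\rceil$. Compute the times of the events $(e,k)$ with $k$ divisible by $\Delta$, and let $\mu$ be a median of these times.
> 4. Scan $\mu$ and set $T=S^\sigma(\mu)$.
> 5. Recurse on $\Psi[\emptyset,T]$ over $[\alpha,\mu]$ and on $\Psi[T,E]$ over $[\mu,\beta]$, skipping an empty ground set. Join the two paths.

Step 5 is correct by Lemma A.1. For $\lambda\le\mu$, the first call returns $S^\sigma(\lambda)\subseteq T$. For $\lambda\ge\mu$, we have $S^\sigma(\lambda)\supseteq T$, and the second call returns $S^\sigma(\lambda)\setminus T$. We next justify step 2.

**Lemma A.3.** *If $N=0$, then $S_k^+(\lambda)=S_k^+(\alpha)$ and $S_k^-(\lambda)=S_k^-(\beta)$ for all $\lambda\in(\alpha,\beta)$ and $k(\emptyset)\le k\le k(E)$.*

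*Proof.* Fix $k$, and let $A=S_k^+(\alpha)$ and $B=S_k^-(\beta)$. Then $B\subseteq A$, so by Lemma A.1(a) both sets minimize $\Psi^k$ at both endpoints.

Let $X=S_k^+(\lambda)\supseteq A$. The difference $\Psi^k(X)-\Psi^k(A)$ is at most $0$ at $\lambda$ and at least $0$ at $\beta$. By (3) it vanishes identically. So $X$ is a minimizer at $\alpha$, and $X=A$.

Let $Y=S_k^-(\lambda)\subseteq B$. The difference $\Psi^k(B)-\Psi^k(Y)$ is at most $0$ at $\alpha$ and at least $0$ at $\lambda$, so it also vanishes. Thus $Y$ is a minimizer at $\beta$, and $Y=B$. ∎

When $N=0$, Lemmas A.2 and A.3 show that $S^\sigma(\lambda)$ is a prefix of one known order throughout $(\alpha,\beta)$. The scans supply the two endpoints. It remains to find the best prefixes, which we do by merging, in the spirit of [13].

**Lemma A.4.** *Given an order of $E$, its longest or shortest prefix of least $\Psi_\lambda$-value can be computed as a step function of $\lambda$ in $O(m(r^2+\Lambda^2))$ time.*

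*Proof.* Let $\varphi_i(\lambda)$ be the value of the prefix of length $i$. After $O(r^2m)$ preprocessing, each $\varphi_i-\varphi_{i-1}$ is an explicit affine function or a known constant minus one $p_e$. So for $i<j$ we can evaluate $\varphi_j-\varphi_i$, or find its zero, in $O(j-i)$ time.

To solve the problem for an interval $I$ of indices, solve it recursively for the lower half $I_1$ and the upper half $I_2$. The function
$$\delta(\lambda)=\min_{j\in I_2}\varphi_j(\lambda)-\min_{i\in I_1}\varphi_i(\lambda)=\min_{j\in I_2}\max_{i\in I_1}\big(\varphi_j(\lambda)-\varphi_i(\lambda)\big)$$
is continuous and nonincreasing. The longest best prefix comes from $I_2$ exactly when $\delta\le0$, and the shortest exactly when $\delta<0$. So the answer switches from $I_1$ to $I_2$ at most once, and by induction it has fewer than $|I|$ jumps.

The two recursive answers let us evaluate $\delta$ in $O(|I|)$ time. If there is a switch, binary search among their jumps and the points $\alpha,\beta$ encloses it between two consecutive points. On that closed interval, $\delta=\varphi_j-\varphi_i$ for fixed $i$ and $j$. This difference is not constant, so by (3) it has a unique zero, which is the switch. The merge takes $O(|I|\log|I|)$ time, and the bound follows. ∎

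The last two lemmas show that step 3 is cheap and makes progress. Its regular sampling follows the idea behind selection from sorted columns [7].

**Lemma A.5.** *Step 3 can be done with calls of smaller height on at most $7m$ elements in total, and $O(m(r^2+\Lambda))$ further time. Fewer than $3N/4$ events have time less than $\mu$, and fewer than $3N/4$ have time greater than $\mu$.*

*Proof.* An integer interval $J$ containing $z$ multiples of $\Delta$ satisfies $\big||J|-\Delta z\big|\le\Delta-1$. So the number $Z$ of sampled events satisfies
$$|N-\Delta Z|\le m(\Delta-1)<N/6.$$
Hence $0<Z<7N/(6\Delta)\le7m$.

For each element, the events with time less than $\mu$ form an interval of indices, since $\tau(e,k)$ is monotone in $k$. These intervals together contain at most $Z/2$ sampled events. Their total size is therefore at most
$$\Delta Z/2+m(\Delta-1)<7N/12+N/6=3N/4.$$
The same argument applies to times greater than $\mu$.

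To compute the sampled times, sort the sampled events by $k$. For each $k$ that occurs, put $A_k=S_k^+(\alpha)$ and $B_k=A_k\cup S_k^-(\beta)$. By Lemma A.1(a), $B_k$ minimizes $\Psi^k_\beta$. By Lemma A.1(b), the levels in $\Psi^k[A_k,B_k]$ are the required times. The ground set of this minor consists exactly of the elements with an event at $k$, so the sizes sum to $Z$.

The sets $A_k$ are nested. We maintain all $L_u(A_k)$ while $k$ increases, in $O(r^2m)$ total time, and build all the minors in $O(r^2Z)$ time. ∎

**Lemma A.6.** *Each call in step 5 has fewer than $3N/4$ events.*

*Proof.* Forming $\Psi^k$ commutes with taking minors. By Lemma A.2, $T$ minimizes $\Psi_\mu^{k(T)}$.

The first call uses indices $k(\emptyset)\le k\le k(T)$ and parameters $\lambda\le\mu$. By Lemma A.1(b), its extreme minimizers for piece $k$ are $S_k^\pm(\lambda)\cap T$. So each of its events has $e\in S_k^-(\mu)\setminus S_k^+(\alpha)$. This is an event of the parent, and its time is less than $\mu$ by left-continuity of $S_k^-$.

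The second call uses $k(T)\le k\le k(E)$ and $\lambda\ge\mu$, and its extreme minimizers are $S_k^\pm(\lambda)\setminus T$. So each of its events has $e\in S_k^-(\beta)\setminus S_k^+(\mu)$. This is an event of the parent with time greater than $\mu$. Now apply Lemma A.5. ∎

*Proof of Theorem 2.2.* The steps were justified above, and Theorem 2.1 turns the $+$-path of the input family into $x^*$. It remains to bound the time. Let $t_r$ be the worst-case time per element for families of height at most $r$ on at most $n$ elements. Then $t_0=O(1)$.

Initially $N\le nK$, so by Lemma A.6 the recursion in step 5 has $O(\Lambda)$ generations. The ground sets in one generation are disjoint. A call on $m$ elements makes at most three scans and one sampling step. These use calls of smaller height on at most $6m+7m$ elements in total, and $O(m(r^2+\Lambda))$ further time. Each element reaches step 2 once. Therefore
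$$t_r\le C_0\Lambda\,(t_{r-1}+r^2+\Lambda)$$
for an absolute constant $C_0$. For a sufficiently large $C\ge3C_0$, induction bounds each of the three summands by $(C\Lambda)^r$. Hence $t_r\le(C\Lambda)^{r+1}$. ∎

**Technical details for unrestricted gates:** We now replace the counting of events by Megiddo's parametric search [15]. The height is fixed, and constants may depend on it.

Regard the coefficient vector $a$ as the input, and the rest of the nested function as known. Call a procedure *linear* if it uses $a$ only to form affine functions of $a$, by additions and by multiplications with known numbers, and to test their signs. Say it has *exponent $q$* if, on $m\le n$ elements, it takes $O(m\log^qn)$ time and makes its tests in $O(\log^qn)$ batches, each determined by the outcomes of earlier batches. We use Cole's theorem [5] that $t$ numbers can be sorted deterministically with $O(t\log t)$ work and $O(\log t)$ batches of comparisons.

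Families of type (L) may now be defined on $(-\infty,\beta]$. We write $S^+(-\infty)$ for the common value of $S^+(s)$ at all sufficiently negative $s$, and give its elements level $-\infty$.

**Lemma A.7.** *Suppose a linear procedure $\mathcal M$ of exponent $q$ finds the largest minimizer at height at most $r$. Then a linear procedure of exponent $2q+2$ finds the levels, in sorted order, of any family of that height with coefficients $a+sa'$ for $s\in(-\infty,\beta]$. Here $a'\le0$ and $\beta$ are known.*

*Proof.* Running $\mathcal M$ at a value of $s$ that is affine in $a$ is a linear procedure. If $s$ is left symbolic, each tested quantity has the form $\ell(a)+\gamma s$, with $\ell$ affine and $\gamma$ known. In particular, we can run $\mathcal M$ at $-\infty$ by using the sign of $-\gamma$, or of $\ell(a)$ when $\gamma=0$. After runs at $\alpha=-\infty$ and at $\beta$, we pass to a minor with $S^+(\alpha)=\emptyset$ and $S^+(\beta)=E$.

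Starting from $(\alpha,\beta)$, maintain an interval $(\alpha',\beta')$ with
$$|S^+(\alpha')|\le m/2<|S^+(\beta')|.$$
Simulate $\mathcal M$ with symbolic $s$. In each batch, make the tests with $\gamma=0$ directly. For the others, sort the roots $-\ell(a)/\gamma$ that lie in $(\alpha',\beta')$. Binary search among them, with $O(\log n)$ ordinary runs of $\mathcal M$, shrinks the interval until it contains no root. Every test in the batch then has a known constant sign on the interval, and the simulation continues.

At the end, $S^+$ is constant on $(\alpha',\beta')$. It equals $S^+(\alpha')$, by right-continuity or by the definition at $-\infty$. So the elements of $S^+(\beta')\setminus S^+(\alpha')$ have level $\beta'$. Recurse on the minor $[\emptyset,S^+(\alpha')]$ between $\alpha$ and $\alpha'$, and on $[S^+(\beta'),E]$ between $\beta'$ and $\beta$. Each has at most $m/2$ elements. Concatenating the three parts lists the levels in order.

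One call, excluding this recursion, takes $O(m\log^{2q+1}n)$ time and $O(\log^{2q+1}n)$ batches. There are $O(\log n)$ generations. Calls in one generation have disjoint ground sets and can make their batches simultaneously. This gives exponent $2q+2$. ∎

**Lemma A.8.** *For $r\ge1$, a linear procedure of exponent $q_r=3\cdot2^{r-1}-2$ finds the largest minimizer at height at most $r$.*

*Proof.* Treat the trees simultaneously; an isolated leaf needs one test. For a tree with root gate $v$, write the function as $R+a_vG_v$, and let $X$ be its largest minimizer.

The quantity $b_v+L_v(S)$ takes finitely many values. On these values, $g_v$ is bounded above by a line of finite nonnegative slope that is exact at $b_v+L_v(X)$. Indeed, take the chord to an adjacent value, or a horizontal line if there is only one value. The proof of Lemma A.2 shows that $X=S^+(R-sL_v)$ for some $s\le0$.

Thus $X$ is the longest best prefix when the elements are sorted by level in the family $R-sL_v$. Given that order, the values of all $G_u$ on its prefixes are known numbers. So a linear procedure evaluates the prefixes and selects $X$ in $O(m)$ time and $O(\log n)$ batches.

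For $r=1$, it suffices to sort the ratios $a_e/w_{ve}$. An element of weight zero goes first if $a_e\le0$ and last otherwise. This gives $q_1=1$. For $r>1$, the family has height at most $r-1$ and known direction $a'_u=-w_{vu}$. Lemma A.7 gives $q_r=2q_{r-1}+2$. ∎

*Proof of Theorem 2.3.* Substitute $s=\psi(\lambda)$. The input family becomes $f(S)-y(S)-s\,d(S)$, which has type (L). By Theorem 2.1, $x_e^*=y_e+d_es_e$, where $s_e$ is the level of $e$. Since $\underline x_e\le x^*_e\le\overline x_e$, all levels lie in $(\alpha,\beta]$ for
$$\alpha=\min_e\frac{\underline x_e-y_e}{d_e}-1,\qquad\beta=\max_e\frac{\overline x_e-y_e}{d_e}.$$
Lemmas A.7 and A.8 compute them with exponent $2q_r+2=3\cdot2^r-2$.

For the randomized bound at $r=1$, consider one tree with root $v$, and treat elements of weight zero as isolated leaves. To every other element associate the line $s\mapsto(y_e+d_es-a_e)/w_{ve}$. Minors do not change these lines. By the argument in Lemma A.8, $S^+(s)$ consists of the elements whose lines are at or above some threshold at $s$. So one sort finds it.

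Pairs of distinct lines that cross inside $(\alpha,\beta)$ are the inversions between the order just after $\alpha$ and the order just before $\beta$. As in slope selection [14], merge sort counts them and draws one uniformly in $O(m\log n)$ time. If there are none, the order is fixed on $(\alpha,\beta)$, and Lemma A.4 together with a sort at each endpoint finishes in $O(m\log^2n)$ time.

Otherwise, let $\mu$ be the abscissa of the chosen crossing, and split at $S^+(\mu)$ as in step 5. Each part has fewer crossings than before. With probability at least $1/2$, each has at most three quarters as many. There are initially fewer than $n^2$ crossings, so each element takes part in $O(\log n)$ splits in expectation, at a cost of $O(\log n)$ each. The expected total time is $O(n\log^2n)$. ∎
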